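\documentclass[conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}

\begin{document}

\title{Bounding the error of a Jacobian matrix estimator by means of one linear dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Latr\'emoli\`ere, Narayanappa and Vojt\v{e}chovsk\'y on the uniform error of a neural network trained to estimate a Jacobian matrix from sample values. The proof adjoins the direction of largest error to the $d$ sampled directions and uses the fact that $d+1$ vectors in $\R^d$ are linearly dependent. It requires no change of basis and no estimate on a Gram matrix. The resulting constant is smaller than the original one and does not depend on the orthogonality parameter of the sample set.

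We also show that the original smoothness hypothesis is too weak if read literally. We state it in the form in which the original proof uses it, and we prove what replaces the bound under the literal reading.
\end{abstract}

\section{Introduction}

\subsection{The problem}

Let $U\subseteq\R^d$ be open and let $F:U\to\R^c$ have Jacobian matrix $J$. In \cite{LNV}, a neural network $\widehat J$ is trained to estimate $J$ from the values of $F$ on a finite set. The main result there \cite[Theorem VI.3]{LNV} concerns an $\varepsilon$-dense sample set in which every point has $d$ neighbors in nearly orthogonal directions. If the training residuals are at most $\varepsilon$, it bounds the operator norm of $\widehat J-J$ throughout $U$ by $C_0\varepsilon$, where
\begin{equation}\label{Eq:C0}
  C_0=L+L'+\frac{d}{(1-\alpha)^{1/2}}\left(1+\frac{LR}{2}\right).
\end{equation}
Here $L$ and $L'$ measure the regularity of $F$ and $\widehat J$, neighbors lie within distance $R\varepsilon$, and the cosines between their directions are at most $\alpha/d$ in absolute value, with $0<\alpha<1$.

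We prove this bound with the factor $(1-\alpha)^{-1/2}$ deleted. Two observations suffice:
\begin{itemize}
\item among any $d+1$ unit vectors in $\R^d$, some two have a dot product of absolute value at least $1/d$,
\item if the vectors are the $d$ sampled directions and the direction of largest error, then the latter must be one of the two.
\end{itemize}
Hence a single neighbor already detects at least $1/d$ of the error at a sample point.

One point in the statement needs care. The proof in \cite{LNV} uses its hypothesis on $F$, a bound on the Hessian of each component, only to assert a Lipschitz estimate for $J$ and a Taylor estimate for $F$. These estimates need not follow when $c>1$ or when $U$ is not convex, and the theorem as printed is then false in general. We therefore take the two estimates, with the same constant $L$, as the hypothesis. Remark \ref{Rm:Hessian} treats Hessian bounds and Section \ref{Sc:Examples} contains the counterexamples.

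\section{Related results}

\subsection{The original proof}

The argument in \cite{LNV} has three steps. The error matrix at a sample point is bounded along the sampled directions, then in operator norm, and the bound is finally carried to all of $U$ by Lipschitz continuity. The first and third steps are triangle inequalities, and we take them from \cite{LNV}.

Most of the work lies in the second step. The authors invert the Gram matrix $G$ of the sampled directions by a Neumann series, bound $G^{-1/2}$ by the spectral mapping theorem, orthonormalize the directions, and so estimate the coordinates of an arbitrary unit vector \cite[Lemma VI.2]{LNV}. This is the step we replace. We know of no later proof of the theorem in the literature.

\subsection{Simplex gradients and gradient learning}\label{Ss:Simplex}

Errors of gradients obtained by linear interpolation are well understood in derivative-free optimization; see \cite{Kelley,CSV}, and \cite[Section 3.4.7]{BCS} for a recent account that allows noise. Before \cite{LNV}, the authors of \cite{EGL} trained a network on first-order Taylor residuals of a scalar function and gave an error bound by comparison with least squares.

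These methods suggest a shorter second step than that of \cite{LNV}. One passes from the $d$ directional errors to their Euclidean norm, at the cost of a factor $d^{1/2}$, and then inverts the matrix of directions. The norm of the inverse is controlled by a lower bound on the least eigenvalue of $G$. That bound comes from Gershgorin's theorem, as is customary in sparse recovery \cite[Section 15.5.1]{BSS}, or from expanding the quadratic form of $G$. This is the shortest alternative known to us. It gives a better constant than Theorem \ref{Th:Main}, which our argument also attains after a rescaling (Remark \ref{Rm:Sharp}).

\subsection{Nearly orthogonal vectors}

The first observation in the introduction is classical. It is the case of $d+1$ vectors in Welch's bound \cite{Welch}, and it also follows from the coherence bound on the size of a dependent set in \cite{DE}. We prove it by selecting a largest coefficient, the familiar device behind Gershgorin's theorem and the invertibility of strictly diagonally dominant matrices \cite{Taussky}.

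\medskip

Our contribution is to apply this fact \emph{to the sampled directions and the error direction together}. The other routes show that the sampled directions form a basis, estimate its conditioning, and combine $d$ directional errors. We need none of these three operations.

\section{Preliminaries}

This section fixes the notation and recalls the estimator.

\subsection{Norms}

We write $\inner{x}{y}$ for the dot product, $\norm{x}$ for the Euclidean norm of a vector, and $\norm{A}$ for the operator norm of a matrix. Thus $\norm{A}$ is the maximum of $\inner{z}{Av}=\inner{A^\top z}{v}$ over unit vectors $z$ and $v$. In particular, $\norm{A^\top}=\norm{A}$.

\subsection{The estimator}

The algorithm of \cite{LNV} receives the values of $F$ on a finite set $X\subseteq U$. It trains a network $\widehat J$, with values in the $c\times d$ matrices, to reduce the mean square of the residuals
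\begin{displaymath}
  \rho(x,y)=\frac{\norm{F(y)-F(x)-\widehat J(x)(y-x)}}{\norm{y-x}}.
\end{displaymath}
Here $x\in X$, and $y$ runs over those of the $k_{max}$ nearest neighbors of $x$ in $X\setminus\{x\}$ that lie within a radius $r_{max}$. The training enters the proof only through the assumptions below.

\section{Convergence of the estimator: A short proof}

\subsection{The assumptions}

Let $\varepsilon$, $L$, $L'$, $R$ be positive and let $0<\alpha<1$. The assumptions are numbered as in \cite{LNV}. The first consists of the two estimates on $F$ used there.

\begin{assumption}\label{As:F}
The function $F:U\to\R^c$ is differentiable on the bounded open set $U\subseteq\R^d$, and for all $x,y\in U$,
\begin{align}
  \norm{J(y)-J(x)}&\le L\norm{y-x},\label{Eq:Lip}\\
  \norm{F(y)-F(x)-J(x)(y-x)}&\le\tfrac{L}{2}\norm{y-x}^2.\label{Eq:Taylor}
\end{align}
\end{assumption}

The other three concern the network, the sample set and the outcome of training, and are those of \cite{LNV}. For $x\in X$, let $U_x$ consist of those of the $k_{max}$ nearest neighbors of $x$ that lie within distance $R\varepsilon$ of $x$.

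\begin{assumption}\label{As:Net}
For all $x,y\in U$,
\begin{displaymath}
  \norm{\widehat J(y)-\widehat J(x)}\le L'\norm{y-x}.
\end{displaymath}
\end{assumption}

\begin{assumption}\label{As:Set}
The set $X$ has two properties:
\begin{enumerate}
\item[(i)] every point of $U$ is within distance $\varepsilon$ of a point of $X$,
\item[(ii)] for every $x\in X$ there are $u_1,\dots,u_d\in U_x$ whose directions $b_i=(u_i-x)/\norm{u_i-x}$ satisfy $|\inner{b_i}{b_j}|\le\alpha/d$ whenever $i\ne j$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{As:Loss}
We have $\rho(x,y)\le\varepsilon$ for all $x\in X$ and $y\in U_x$.
\end{assumption}

\subsection{The proof}

We begin with the classical fact about $d+1$ vectors.

\begin{lemma}\label{Lm:Pair}
If $b_0,\dots,b_d$ are unit vectors in $\R^d$, then $|\inner{b_i}{b_k}|\ge 1/d$ for some $i\ne k$.
\end{lemma}
\begin{proof}
Divide a nontrivial linear dependence by a coefficient of largest absolute value to get $b_k=\sum_{i\ne k}t_ib_i$ with all $|t_i|\le1$. Taking the dot product with $b_k$ gives $1\le\sum_{i\ne k}|\inner{b_i}{b_k}|$, and this sum has $d$ terms.
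\end{proof}

\begin{theorem}\label{Th:Main}
Under Assumptions \ref{As:F}--\ref{As:Loss},
\begin{displaymath}
  \sup_{x\in U}\norm{\widehat J(x)-J(x)}\le C\varepsilon,
\end{displaymath}
where
\begin{displaymath}
  C=L+L'+d\left(1+\frac{LR}{2}\right)<C_0.
\end{displaymath}
\end{theorem}
\begin{proof}
Given $x\in U$, use Assumption \ref{As:Set} to choose $x_0\in X$ within $\varepsilon$ of $x$, together with neighbors $u_i$ of $x_0$ and their directions $b_i$. Put $A=\widehat J(x_0)-J(x_0)$ and $\delta=(1+LR/2)\varepsilon$. The vector $A(u_i-x_0)$ is the difference of the two remainders bounded in \eqref{Eq:Taylor} and Assumption \ref{As:Loss}, so
\begin{displaymath}
  \norm{Ab_i}\le\tfrac{L}{2}\norm{u_i-x_0}+\varepsilon\le\delta
  \qquad(1\le i\le d).
\end{displaymath}

Since $\norm{A^\top}=\norm{A}$, there are unit vectors $z\in\R^c$ and $b_0\in\R^d$ with $A^\top z=\norm{A}\,b_0$. Apply Lemma \ref{Lm:Pair} to $b_0,\dots,b_d$. As $\alpha/d<1/d$, the resulting pair consists of $b_0$ and some $b_i$ with $i\ge1$. Hence
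\begin{displaymath}
  \norm{A}/d\le|\inner{A^\top z}{b_i}|=|\inner{z}{Ab_i}|\le\delta.
\end{displaymath}

Finally, \eqref{Eq:Lip} and Assumption \ref{As:Net} give
\begin{displaymath}
  \norm{\widehat J(x)-J(x)}\le(L+L')\varepsilon+\norm{A}\le C\varepsilon.\qedhere
\end{displaymath}
\end{proof}

\subsection{Notes on the theorem}

The proof above is complete without the next two remarks. The first relates Assumption \ref{As:F} to second derivatives, and the second sharpens the constant.

\begin{remark}\label{Rm:Hessian}
Let $F$ be twice differentiable and let $H_1,\dots,H_c$ be the Hessians of its components. Suppose that the second derivative of $F$ has norm at most $K$ as a bilinear map, that is, $\norm{\sum_i z_iH_i}\le K$ on $U$ for every unit vector $z\in\R^c$. Let the segment from $x$ to $y=x+h$ lie in $U$, and let $z\in\R^c$ and $v\in\R^d$ be unit vectors. On this segment, the mean value theorem for $\inner{z}{Jv}$ and Taylor's theorem for $\inner{z}{F}$ give
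\begin{align*}
  |\inner{z}{(J(y)-J(x))v}|&\le K\norm{h},\\
  |\inner{z}{F(y)-F(x)-J(x)h}|&\le\tfrac{K}{2}\norm{h}^2.
\end{align*}
Maximizing over $z$ and $v$ yields \eqref{Eq:Lip} and \eqref{Eq:Taylor} for the pair $x,y$, with constant $K$. For convex $U$, Theorem \ref{Th:Main} therefore applies with $L=K$, whatever the value of $c$.

The hypothesis printed in \cite{LNV} is
\begin{equation}\label{Eq:Printed}
  \norm{H_i}\le L\text{ on }U\qquad(1\le i\le c).
\end{equation}
It allows $K=c^{1/2}L$, since $\sum_i|z_i|\le c^{1/2}$. So under \eqref{Eq:Printed} and Assumptions \ref{As:Net}--\ref{As:Loss}:
\begin{itemize}
\item If $U$ is convex, the bound of Theorem \ref{Th:Main} holds with $c^{1/2}L$ in place of $L$. For $c=1$ it is unchanged.
\item For arbitrary $U$, the same bound holds at every $x$ such that the closed ball of radius $(1+R)\varepsilon$ about $x$ lies in $U$. Indeed, the proof uses Assumption \ref{As:F} only for pairs of points of this ball.
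\end{itemize}
\end{remark}

\begin{remark}\label{Rm:Sharp}
Let $\gamma=1-(d-1)\alpha/d$. The factor $d$ in $C$ can be lowered to
\begin{displaymath}
  (d/\gamma)^{1/2}\le\min\{d,\ d^{1/2}(1-\alpha)^{-1/2}\}.
\end{displaymath}
To see this, put $w=(d\gamma)^{1/2}b_0$ in the proof of the theorem. As in Lemma \ref{Lm:Pair}, one of $w,b_1,\dots,b_d$ is a combination of the others with coefficients in $[-1,1]$. If it is $w$, then $d\gamma\le\sum_{i=1}^d|\inner{w}{b_i}|$. If it is $b_k$, then $1\le|\inner{w}{b_k}|+(d-1)\alpha/d$. In both cases $|\inner{w}{b_i}|\ge\gamma$ for some $i\ge1$. Thus $|\inner{b_0}{b_i}|\ge(\gamma/d)^{1/2}$, and $\norm{A}\le(d/\gamma)^{1/2}\delta$ follows as before.
\end{remark}

\section{Examples and limitations}\label{Sc:Examples}

We now show that \eqref{Eq:Printed} cannot stand in for Assumption \ref{As:F}, even with the larger constant $C_0$. In both examples $F$ vanishes on $X$ and $\widehat J$ is the zero network. All residuals then vanish, so Assumption \ref{As:Loss} holds and gradient descent leaves $\widehat J$ fixed. We take $L'=1$ and $\alpha=3/4$.

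\subsection{The dimension of the codomain}

Let $d=1$, $c\ge2$, $U=(-1,1)$ and $X=\{\pm1/100\}$, and let every component of $F$ equal $50(x^2-10^{-4})$. Then \eqref{Eq:Printed} holds with $L=100$, and Assumption \ref{As:Set} holds with $\varepsilon=1$, $R=1/10$ and $k_{max}=1$. By \eqref{Eq:C0} we have $C_0\varepsilon=113$, whereas
\begin{displaymath}
  \sup_{x\in U}\norm{\widehat J(x)-J(x)}=100\,c^{1/2}>141.
\end{displaymath}
Hence growth of order $c^{1/2}$, as in Remark \ref{Rm:Hessian}, is unavoidable under \eqref{Eq:Printed}.

\subsection{The shape of the domain}

Let $d=2$, $c=1$ and $0<\varepsilon<1$, and consider the connected open set
\begin{displaymath}
  U=\big((-1,1)\times(-\varepsilon,\varepsilon/4)\big)\setminus\big([0,1)\times\{0\}\big).
\end{displaymath}
Put $F(s,t)=s^3$ if $s>0$ and $t>0$, and $F(s,t)=0$ otherwise. Because of the slit, $F$ is twice continuously differentiable on $U$, and \eqref{Eq:Printed} holds with $L=6$.

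Let $X$ consist of the points of $U\cap(\varepsilon/4)\mathbb{Z}^2$ with $t<0$. Every point of $U$ differs from some point of $X$ by at most $\varepsilon/4$ horizontally and $\varepsilon/2$ vertically. Every point of $X$ has at most four neighbors at the minimal distance $\varepsilon/4$, including a horizontal one and a vertical one. So Assumption \ref{As:Set} holds with $R=1$ and $k_{max}=4$.

Here $C_0=23$, but the supremum of $\norm{\widehat J-J}$ over $U$ equals $3$ for every $\varepsilon$. The bound $C_0\varepsilon$ thus fails once $\varepsilon<3/23$, and no constant depending only on $c$, $d$, $L$, $L'$, $R$ and $\alpha$ can restore it.

\section{Conclusion and future work}

We derived the error bound of \cite{LNV}, with a smaller constant, from one linear dependence among $d+1$ vectors. Its smoothness hypothesis should be understood as the estimates \eqref{Eq:Lip} and \eqref{Eq:Taylor}. Componentwise Hessian bounds supply these on convex domains, at the price of a factor $c^{1/2}$.

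Assumption \ref{As:Loss} controls every residual, while training controls their mean square. It would be useful to know which sampling schemes allow one to pass from the latter to the former with little loss.

\end{document}
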